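# Convergence to the Global Optimum in a Corridor for Forward-Moving Vehicles: Peak Costs, and Minimum Time for Headings up to 60 Degrees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study trajectory planning among obstacles for a planar vehicle with a constant minimum turning radius and a heading bounded by some $\Theta<\pi/2$. Fixing the side on which each obstacle is passed defines a corridor, which is assumed to contain a trajectory with positive clearance. The problem remains nonconvex inside the corridor. We show that the dynamics, linearized at any trajectory, can move a fixed fraction of the way toward any other trajectory at all points simultaneously. Consequently, a successive convex algorithm without trust-region constraints becomes feasible after finitely many iterations from any admissible heading profile, and its accumulation points are Karush–Kuhn–Tucker (KKT) points. For peak costs, such as the largest tracking error, the cost converges to the global minimum in the corridor at the rate $O(1/k)$. For every $\Theta>\pi/2$, such a cost can have nonglobal local minima. For the time of flight with $\Theta\le\pi/3$, the corridor has exactly one KKT point, it is the global minimizer, and the iterates converge to it. No assumption on the active constraints is needed.**

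***Index Terms*—Trajectory planning, Convex optimization, Global optimality, Bounded curvature**

## I. Introduction

Cars, fixed-wing UAVs and missiles are often modeled as points that move with a given speed and a bounded turning rate. Planning their motion among obstacles is a nonconvex optimal control problem (OCP), commonly solved through a sequence of convex problems. One then wants to know whether the iteration finds a feasible trajectory when one exists, and whether the trajectory it finds is the best one.

Exact convex relaxation answers both questions for certain OCPs with nonconvex control constraints and convex state constraints [2], [3]. Liu [1] combined a relaxation of the vehicle dynamics with the linearization of obstacle constraints from [4]. The main theorem of [1] asserts convergence, without a trust region, to a local solution in the KKT sense. It requires forward motion, a special objective function, three assumptions on the active constraints and the running cost, and Slater's condition for the subproblems. In particular, the first subproblem must be feasible. Moreover, the relaxation can be inexact under these assumptions, as shown in Sec. VI-A.

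Other successive methods also have local guarantees [5], [6]. In the recent planner of Shi [7], the feasibility phase may stall, and limit points either are KKT points or violate a constraint qualification. The minimum-time method in [8] starts from a collision-free path. The method in [9] approaches the global optimum for point robots, but its guarantee requires starting from the best curve in a fine grid of curves.

The closest global results are geometric. Saldanha and Zühlke [10] proved that, without obstacles, the curves of bounded curvature with given end data and a heading range below $\pi$ form an empty or contractible space. Goaoc, Kim and Lazard [11] reduced shortest paths through waypoints at least four turning radii apart to a family of convex problems. Approximately shortest paths among polygons can be found by discretization and graph search [12]. These results do not exclude nonglobal stationary points in a general corridor.

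This paper excludes them. We assume a constant turning radius, a heading bound $\Theta<\pi/2$, a fixed final abscissa and a strictly feasible corridor. Our main result, Theorem 3, improves on the guarantee of [1] in three ways.

1. No assumption on the active constraints or on the subproblems is made. Feasibility is reached from every admissible heading profile, and the constraint qualification is proved instead of assumed.
2. For peak costs, the iteration reaches the global minimum in the corridor at the rate $O(1/k)$.
3. For minimum time and $\Theta\le\pi/3$, it converges to the unique global minimizer in the corridor, whatever the number, size and spacing of the obstacles.

For the objective function of [1] we obtain KKT points only, and Sec. VI-B shows that this cannot be improved.

Several ingredients are borrowed. The variable $\sin\theta$ and the idea of designing the objective function are taken from [1]. Treating paths as graphs over an axis is classical. The algorithm is an inner approximation method of the kind in [6], [13]. Deducing global optimality from suitable directions in the linearized problem is the idea of invexity [14], which was applied to predictive control in [15]. The new steps are Lemma 1 and Theorems 1 and 2.

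Section II states the problem and Sec. III analyzes its linearization. Section IV identifies objective functions whose KKT points are global minimizers. The algorithm is analyzed in Sec. V. Section VI gives examples, and Sec. VII concludes.

## II. Problem Statement

The vehicle obeys

$$\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=w,\qquad |w|\le w_{\max}, \tag{1}$$

where the speed $v(t)>0$ is given. It starts from $(0,0,\theta_0)$ and travels to the line $x=X>0$.

*Assumption 1:* The turning radius $v/w_{\max}$ is constant, and $|\theta|\le\Theta$ is imposed for some $\Theta\in(0,\pi/2)$.

Assumption 1 is in force except in Sec. VI-C. We take the turning radius as the unit of length and write $\|\cdot\|$ for the supremum norm on $[0,X]$.

### A. Constraints

Regard $s=\sin\theta$ as a function of $x$. Then $s'=w/v$. Put $b=\sin\Theta$, and let a closed interval $I_f\subset[-b,b]$, possibly a single point, describe the allowed final headings. The admissible heading profiles form the set

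$$S=\{s:\ s \text{ is 1-Lipschitz on }[0,X],\ s(0)=\sin\theta_0,\ |s|\le b,\ s(X)\in I_f\},$$

which is convex and compact in $C[0,X]$. Each $s\in S$ defines an exact trajectory of (1), with ordinate and length

$$y_s(x)=\int_0^x\tau(s),\qquad L(s)=\int_0^X\Phi(s),\qquad \tau(\zeta)=\frac{\zeta}{\sqrt{1-\zeta^2}},\quad \Phi(\zeta)=\frac1{\sqrt{1-\zeta^2}}.$$

Note that $\tau'(\zeta)=(1-\zeta^2)^{-3/2}$ and $\Phi'(\zeta)=\zeta\tau'(\zeta)$.

The state constraints are given by a *corridor*

$$y_{\rm lo}(x)\le y_s(x)\le y_{\rm up}(x),\qquad x\in[0,X], \tag{2}$$

where both bounds are bounded functions, $y_{\rm lo}$ is upper semicontinuous and $y_{\rm up}$ is lower semicontinuous. A window for $y_s(X)$ is part of (2).

The state constraints in [1] are convex constraints on $(x,y)$ and $n$ constraints with concave functions. Each of the latter excludes an open convex obstacle. By connectedness, a continuous graph that avoids such an obstacle passes entirely above it or entirely below it. Once the sides are chosen, all state constraints become bounds on $y_s(x)$. Truncating these bounds at $\pm(X\tan\Theta+1)$ and taking their semicontinuous envelopes does not change the feasible trajectories. The feasible set is therefore described by at most $2^n$ corridors.

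### B. Optimal control problem

Define the signed constraint violation

$$V(s)=\sup_x\max\{y_{\rm lo}(x)-y_s(x),\ y_s(x)-y_{\rm up}(x)\}.$$

We study

$$\text{Problem }\mathcal P:\qquad \min_{s\in S}\ J(s)\quad\text{s.t.}\quad V(s)\le0,$$

and denote its optimal value by $J^*$.

*Assumption 2:* The corridor is strictly feasible, that is, $\rho:=-\min_SV>0$.

*Remark 1:* Assumption 2 holds if some trajectory in the corridor keeps a positive distance from all obstacles and boundaries, including the ends of the final window. The algorithm needs neither this trajectory nor $\rho$.

*Remark 2:* The setting differs from [1] in two respects. First, [1] allows $v/w_{\max}$ to vary, although it is constant in both examples there. Second, [1] fixes the final time instead of the final abscissa. Fixed-time costs are admitted below, but (2) is then also imposed on the continuation of the trajectory up to $x=X$.

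## III. Convexification of the Nonlinear Dynamics

### A. Convex models

The linearization of $y_s$ at $r\in S$ is

$$\hat y_{r,s}(x)=y_r(x)+\int_0^x\tau'(r)(s-r).$$

By Taylor's formula,

$$\|y_s-\hat y_{r,s}\|\le M\|s-r\|^2,\qquad M=\tfrac12X\tau''(b). \tag{3}$$

We call $F$ a *peak cost* if

$$F(s)=\sup_{x\in E}G(x,y_s(x)), \tag{4}$$

where $E\subset[0,X]$ is nonempty, $G(\cdot,0)$ is bounded, and $G(x,\cdot)$ is convex and Lipschitz uniformly in $x$. Examples are the largest tracking error $\sup_x|y_s(x)-y_c(x)|$, the final miss $|y_s(X)-y_f|$, and $V$ itself. Minimizing $V$ maximizes the vertical clearance. The convex model $\hat F_r(s)$ is obtained by replacing $y_s$ with $\hat y_{r,s}$ in (4). In particular,

$$|V(s)-\hat V_r(s)|\le M\|s-r\|^2. \tag{5}$$

*Assumption 3:* There are constants $\beta,\Lambda>0$ and, for each $r\in S$, a convex $\Lambda$-Lipschitz function $\hat J_r$ on $S$ such that $|J(s)-\hat J_r(s)|\le\beta\|s-r\|^2$ for all $s\in S$.

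This assumption implies that $J$ is continuous. It holds in the following cases, for which we always use the models indicated.

(a) For a peak cost, use the model above and (3).

(b) For $J=L$, use $\hat J_r=L$, which is convex. Since $v>0$ is given, minimizing $L$ minimizes the time of flight.

(c) Suppose $\int_{t_0}^{t_f}v\,\mathrm dt\le X$ and $f:\mathbb R\to\mathbb R$ is convex. The objective function of [1] is

$$J=k_1|x(t_f)-x_f|+k_2|y(t_f)-y_f|+k_3\int_{t_0}^{t_f}f(y)\,\mathrm dt,\qquad k_i>0. \tag{6}$$

Let $\xi$ and $\xi'$ be the abscissas reached at the same time with the profiles $r$ and $s$. Since $\Phi\ge1$, we have $\xi'-\xi=O(\|s-r\|)$. For $\psi\in\{\Phi,\tau\}$, the Lipschitz property of the profiles gives

$$\int_0^{\xi'}\psi(s)-\int_0^{\xi}\psi(r)=\int_0^\xi\psi'(r)(s-r)+\psi(r(\xi))(\xi'-\xi)+O(\|s-r\|^2),$$

uniformly in $r$, $s$ and time. For $\psi=\Phi$ the left side is zero, which yields an affine approximation of $x(t)$ with quadratic error. The choice $\psi=\tau$ then yields one for $y(t)$. Substituting both into (6) gives $\hat J_r$.

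### B. What the linearization preserves

Even if $s$ is feasible, $\hat y_{r,s}$ may leave the corridor. The next lemma repairs this by rescaling $s-r$ separately between its zeros. Put

$$\Gamma=\frac{3b}{1-b^2},\qquad\gamma=e^{-8\Gamma X}.$$

*Lemma 1:* For all $r,s\in S$ there is a profile $R(r,s)\in S$ such that

$$\hat y_{r,R(r,s)}(x)=y_r(x)+c(x)\,\big(y_s(x)-y_r(x)\big),\qquad \gamma\le c(x)\le1,$$

for every $x\in[0,X]$.

*Proof:* See Appendix A. ■

*Lemma 2:* If $F$ is a peak cost and $A\ge\max\{F(r),F(s)\}$, then

$$\hat F_r(R(r,s))\le A-\gamma\,(A-F(s)).$$

*Proof:* By Lemma 1 and convexity, $G(x,\hat y_{r,R(r,s)}(x))\le(1-c(x))A+c(x)F(s)$ for $x\in E$. Now use $c(x)\ge\gamma$. ■

Let Assumption 2 hold and let $\bar s$ minimize $V$. For every feasible $r$, Lemma 2 with $A=0$ gives

$$\hat V_r(r^\circ)\le-\gamma\rho,\qquad r^\circ:=R(r,\bar s). \tag{7}$$

Thus one strictly feasible trajectory yields a uniform constraint qualification on the whole feasible set.

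### C. Stationarity

For feasible $r$, define

$$\chi(r)=J(r)-\min\{\hat J_r(s):\ s\in S,\ \hat V_r(s)\le0\}\in[0,2\Lambda]. \tag{8}$$

A feasible $r$ is a *KKT point* if there is a finite signed measure $\mu$ on $[0,X]$ such that

$$\mu\ge0\text{ on }\{y_r<y_{\rm up}\},\qquad \mu\le0\text{ on }\{y_r>y_{\rm lo}\}, \tag{9}$$

and $r$ minimizes $\hat J_r(s)-\int\hat y_{r,s}\,\mathrm d\mu$ over $S$.

We use the following standard consequence of Fenchel duality [16, Ch. III].

*Multiplier rule:* Let $F$ be continuous and convex on a closed convex set $T\subset C[0,X]$. Let $\mathcal A$ be a continuous affine map of $C[0,X]$ into itself. Let $\Psi:C[0,X]\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, and finite and continuous at some point of $\mathcal A(T)$. If $r$ minimizes $F+\Psi\circ\mathcal A$ over $T$, then $r$ minimizes $F(s)+\int\mathcal As\,\mathrm d\nu$ over $T$ for some measure $\nu\in\partial\Psi(\mathcal Ar)$.

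*Lemma 3:* Under Assumption 3, every KKT point has $\chi(r)=0$. If Assumption 2 also holds, every feasible $r$ with $\chi(r)=0$ is a KKT point.

*Proof:* If $\hat V_r(s)\le0$, then (9) gives $\int(\hat y_{r,s}-y_r)\,\mathrm d\mu\ge0$. At a KKT point this implies $\hat J_r(s)\ge J(r)$.

For the converse, let $\Psi$ be the indicator function of the set of continuous functions between $y_{\rm lo}$ and $y_{\rm up}$. It is continuous at $\hat y_{r,r^\circ}$ by (7). Apply the multiplier rule with $F=\hat J_r$ and $\mathcal As=\hat y_{r,s}$, and put $\mu=-\nu$. Small nonnegative perturbations of $y_r$, compactly supported in the open set $\{y_r<y_{\rm up}\}$, give the first condition in (9). The second is symmetric. ■

## IV. Global Optimality: Designing an Objective Function

We now give two choices of $J$ for which stationarity implies global optimality.

*Theorem 1:* Let Assumption 1 hold and let $J$ be a peak cost. Then every feasible $r$ satisfies

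$$J(r)-J^*\le\chi(r)/\gamma. \tag{10}$$

In particular, every KKT point is a global minimizer of Problem $\mathcal P$.

*Proof:* Let $s^*$ be a global minimizer, which exists by compactness, and put $\tilde s=R(r,s^*)$. Lemma 2 with $F=V$ and $A=0$ gives $\hat V_r(\tilde s)\le0$. With $F=J$ and $A=J(r)$, it gives $\hat J_r(\tilde s)\le J(r)-\gamma(J(r)-J^*)$. This proves (10), and the last claim follows from Lemma 3. ■

This argument does not apply to the time of flight. One trajectory may gain time on one stretch and lose it on another, and Lemma 1 weights the stretches unequally. A different argument works for a smaller heading range.

*Theorem 2:* Let Assumption 1 hold with $\Theta\le\pi/3$, and let $J=L$. If $r$ is a KKT point, then every feasible $s$ satisfies

$$L(s)\ge L(r)+\frac5{64}\int_0^X(s-r)^2. \tag{11}$$

Hence there is at most one KKT point, and if it exists it is the unique global minimizer of Problem $\mathcal P$.

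*Proof:* See Appendix B. ■

*Remark 3:* Neither theorem uses Assumption 2, so both also apply when the final position is prescribed exactly. We do not claim that $\pi/3$ is the largest possible bound in Theorem 2.

## V. An Iterative Algorithm with Guaranteed Convergence

### A. The algorithm

*Algorithm 1:*

1) Choose any $s^0\in S$ and set $k=0$.

2) Put $r=s^k$. If $V(r)>0$, let $s^{k+1}$ solve

$$\min_{s\in S}\ \hat V_r(s)+M\|s-r\|^2. \tag{12}$$

Otherwise, let $s^{k+1}$ solve

$$\min_{s\in S}\ \hat J_r(s)+2\beta\|s-r\|^2\quad\text{s.t.}\quad\hat V_r(s)+M\|s-r\|^2\le0. \tag{13}$$

3) Increase $k$ by one and repeat step 2.

Both subproblems are convex and admit $s=r$, so they have solutions by compactness. Any solution may be chosen. The quadratic terms have fixed coefficients, and there is no trust-region radius or acceptance test. Every iterate is an exact trajectory of (1).

### B. Convergence analysis

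Assumptions 1–3 hold in this subsection. We use two elementary facts. First, $S$ has diameter at most 2. Second, for nonnegative $\Delta_k$ and $a>0$, taking reciprocals shows that

$$\Delta_{k+1}\le\Delta_k-a\Delta_k^2\ \text{ for }k<j\quad\Longrightarrow\quad\Delta_j\le\frac1{aj}. \tag{14}$$

*Lemma 4 (Finite Feasibility):* The index $k_0$ of the first feasible iterate satisfies

$$k_0\le\left\lceil\frac{16M+8X\tan\Theta}{\gamma^2\rho}\right\rceil. \tag{15}$$

*Proof:* Put $\Delta_k=V(s^k)+\rho$, which lies in $[0,2X\tan\Theta]$, and $C=4M+2X\tan\Theta$. Suppose $r=s^k$ is infeasible. Test (12) with $r+t(R(r,\bar s)-r)$ for $t\in[0,1]$. By (5), convexity and Lemma 2 with $A=V(r)$,

$$\Delta_{k+1}\le(1-\gamma t)\Delta_k+Ct^2.$$

Take $t=\gamma\Delta_k/(2C)$. Then (14) gives $\Delta_k\le4C/(\gamma^2k)$ as long as the preceding iterates are infeasible. An infeasible iterate has $\Delta_k>\rho$, and (15) follows. ■

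*Lemma 5 (Recursive Feasibility and Descent):* There is $c_1>0$ such that, whenever $s^k$ is feasible, $s^{k+1}$ is feasible and

$$J(s^{k+1})+\beta\|s^{k+1}-s^k\|^2\le J(s^k)-c_1\chi(s^k)^2. \tag{16}$$

Moreover, every local minimizer of Problem $\mathcal P$ is a KKT point.

*Proof:* By (5), every point admissible in (13) is feasible. Let $r$ be feasible and let $s$ attain the minimum in (8). Put $a=16M/(\gamma\rho)$ and $t_1=\min\{1/2,1/a\}$. For $0\le t\le t_1$, the profile

$$s_t=r+t(s-r)+at^2(r^\circ-r)$$

is a convex combination of $r$, $s$ and $r^\circ$, and $\|s_t-r\|\le4t$. By (7),

$$\hat V_r(s_t)+M\|s_t-r\|^2\le-a\gamma\rho t^2+16Mt^2=0,$$

so $s_t$ is admissible in (13). With $C=\max\{2\Lambda a+32\beta,\ \Lambda/t_1\}$, convexity also gives

$$\hat J_r(s_t)+2\beta\|s_t-r\|^2\le J(r)-t\chi(r)+Ct^2. \tag{17}$$

For $r=s^k$, Assumption 3 shows that the optimal value of (13) is at least the left side of (16). Taking $t=\chi(r)/(2C)\le t_1$ proves (16) with $c_1=1/(4C)$.

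If $\chi(r)>0$, then (17) also gives $J(s_t)<J(r)$ for all small $t>0$. A local minimizer therefore has $\chi(r)=0$, and Lemma 3 applies. ■

*Lemma 6:* If feasible profiles $r_j$ converge to $r$ and $\chi(r_j)\to0$, then $r$ is a KKT point.

*Proof:* The limit $r$ is feasible. Suppose $\chi(r)>0$. Moving the minimizer in (8) slightly toward $r^\circ$ gives $s\in S$ and $\eta>0$ with $\hat V_r(s)\le-\eta$ and $\hat J_r(s)\le J(r)-\eta$. Put $s_t=r+t(s-r)$. Applying (5) and Assumption 3 at both $r$ and $r_j$ yields

$$\limsup_j\hat V_{r_j}(s_t)\le-\eta t+8Mt^2,\qquad\limsup_j\hat J_{r_j}(s_t)\le J(r)-\eta t+8\beta t^2.$$

For a small fixed $t>0$ this implies $\liminf_j\chi(r_j)>0$, a contradiction. Hence $\chi(r)=0$, and Lemma 3 applies. ■

We can now state the main result.

*Theorem 3:* Under Assumptions 1–3, Algorithm 1 has the following properties for every $s^0\in S$.

(i) From an index $k_0$ satisfying (15) onward, every iterate meets all constraints at every point of the trajectory.

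(ii) For $k\ge k_0$ the cost is nonincreasing, and $\sum_k\|s^{k+1}-s^k\|^2<\infty$. Accumulation points exist, and each is a KKT point.

(iii) If $J$ is a peak cost, then

$$J(s^{k_0+k})-J^*\le\frac1{c_1\gamma^2k},\qquad k\ge1,$$

and every accumulation point is a global minimizer of Problem $\mathcal P$.

(iv) If $J=L$ and $\Theta\le\pi/3$, then Problem $\mathcal P$ has exactly one KKT point. It is the unique global minimizer, and the whole sequence $s^k$ converges to it uniformly.

*Proof:* Part (i) follows from Lemmas 4 and 5. Summing (16) shows that $\sum\|s^{k+1}-s^k\|^2$ and $\sum_{k\ge k_0}\chi(s^k)^2$ are finite. Compactness of $S$ and Lemma 6 then give (ii). For (iii), insert (10) into (16) and apply (14). For (iv), part (ii) provides a KKT point, and by Theorem 2 it is the only one and is the unique minimizer. A sequence in a compact set with a single accumulation point converges. ■

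*Remark 4:* By (ii), a stopping test on the difference of successive trajectories, as used in [1], is met for every positive tolerance. The bounds in (i) and (iii) depend on the state constraints only through $\rho$. They are exponential in $X$, however, and we make no claim about real-time performance.

*Corollary 1:* Let Assumption 1 hold, and let $J$ be a peak cost, or let $J=L$ with $\Theta\le\pi/3$. Consider convex state constraints and $n$ open convex obstacles, with no sides prescribed. Suppose some optimal trajectory lies in a strictly feasible corridor. If Algorithm 1 is run in each of the $2^n$ corridors, then the least cost among the feasible $k$th iterates tends to the optimal value over all corridors.

*Proof:* No feasible iterate costs less than this value. By Theorem 3, the costs in the stated corridor converge to it. ■

### C. Discretization

Let $S_N\subset S$ consist of the profiles that are affine on each of $N$ equal subintervals. Their trajectories consist of circular arcs and line segments. Replacing $S$ by $S_N$ turns (12) and (13) into convex programs in $N$ variables, with the corridor still enforced for all $x$.

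*Corollary 2:* Let Assumptions 1–3 hold, and let $\eta:=X^2\tau'(b)/N\le\gamma\rho/2$. Then Algorithm 1 on $S_N$ becomes and stays feasible, and (15) holds with $\gamma/2$ in place of $\gamma$. For a peak cost, $\lim_kJ(s^k)\le J^*+O(1/N)$. For $J=L$ and $\Theta\le\pi/3$, the value $\lim_kL(s^k)$ tends to $J^*$ as $N\to\infty$.

*Proof:* The interpolant $\Pi s\in S_N$ of $s\in S$ satisfies $\|\Pi s-s\|\le X/N$, so $|\hat V_r(\Pi s)-\hat V_r(s)|\le\eta$. The proofs of (15) and (16) therefore apply with $\Pi R(r,\bar s)$ and $\gamma/2$. They give $\chi_N(s^k)\to0$, where $\chi_N$ is (8) with $S_N$ in place of $S$.

If $r$ is feasible and $\hat V_r(s)\le0$, put $t=2\eta/(\gamma\rho)$. The profile $(1-t)\Pi s+t\Pi r^\circ\in S_N$ satisfies $\hat V_r\le0$ and lies within $O(1/N)$ of $s$. Thus $\chi\le\chi_N+O(1/N)$, and (10) gives the claim for peak costs.

For $J=L$, choose for each $N$ a feasible iterate with $\chi=O(1/N)$. By compactness, Lemma 6 and Theorem 2, these iterates converge to the minimizer. Later iterates cost no more. ■

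## VI. Examples

### A. The relaxation of [1] can be inexact

In [1], the dynamics are relaxed to

$$\dot x=vu_1,\quad\dot y=vz,\quad\dot z=u_2,\quad|u_2|\le w_{\max}u_1,\quad u_1^2+z^2\le1.$$

Theorem 1 of [1] asserts that the last constraint is active almost everywhere (a.e.) at an optimum of (6).

Take $v=w_{\max}=1$, $[t_0,t_f]=[0,1]$, zero initial state, the single state constraint $y\ge0$, the target $(1/2,0)$ and $f(y)=(y+1)^2$. Assumptions 1–4 of [1] hold. Indeed, $|\theta|\le1$, the identity $y=0$ on an interval forces $w=0$, and $f'$ does not vanish for $y\ge0$.

The relaxed optimal value is $k_3$, attained by $y=z=u_2=0$ and $u_1=1/2$. Every trajectory of (1) has $|\theta(t)|\le t$ and hence $x(1)\ge\sin1$. If it is feasible, its cost is at least $k_3+k_1(\sin1-1/2)>k_3$. So no relaxed optimum is a trajectory of (1), and Theorem 1 of [1] needs a further hypothesis. Our proofs do not use that theorem.

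### B. The objective function (6) has nonglobal KKT points

Take $\theta_0=0$, a free final heading, no state constraints, the target $(0,0)$ and $f(y)=y^2$. At the straight trajectory $r=0$, the linearization of $x(t_f)$ is constant because $\Phi'(0)=0$, and the other two terms of (6) are at their minimum. Thus $r$ is a KKT point and a fixed point of Algorithm 1. A trajectory that turns before $t_f$ has a smaller $x(t_f)$, and hence a smaller cost when $k_1$ is large. Part (ii) of Theorem 3 therefore cannot be strengthened to global optimality for (6).

### C. Theorem 1 does not extend beyond $\pi/2$

Let $\Theta>\pi/2$ and $X=\sqrt2$, with zero initial and final headings and no state constraints. Choose $0<\epsilon<\min\{\pi/4,\Theta-\pi/2\}$. Turn left at the maximal rate to the heading $\pi/2+\epsilon$, go straight for the distance $(2\cos\epsilon-\sqrt2)/\sin\epsilon$, and turn right at the maximal rate to the heading 0. This trajectory ends at a point $(X,y_f)$ with $y_f>2$. Take the final miss $|y-y_f|$ as the cost, so that the optimal value is zero.

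Every trajectory with $|\theta|<\pi/2$ satisfies $s(x)\le r(x):=\min\{x,X-x\}$. Hence $y_s(X)\le y_r(X)=2-\sqrt2$, with equality only for $s=r$. The headings of $r$ lie in $[0,\pi/4]$, so all trajectories with nearby headings are of this kind. Therefore $r$ is a strict local minimizer that is not global.

## VII. Conclusions

For a forward-moving vehicle with a constant turning radius, strict feasibility of a corridor is enough for a successive convex algorithm to reach feasibility from any admissible heading profile and to accumulate only at KKT points. These points are global minimizers in the corridor for peak costs with any heading bound below $\pi/2$, and for minimum time with a heading bound of at most $\pi/3$. The largest heading bound for minimum time and the case of a varying turning radius are not settled here.

## Appendix A: Proof of Lemma 1

First let $r$ and $s$ be piecewise affine, and put $\sigma=s-r$ and $g=y_s-y_r$. Since $|\tau''/\tau'|\le\Gamma$ on $[-b,b]$, the mean value theorem gives

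$$\tau'(r)\sigma=\varrho\,g',\qquad|\log\varrho|\le\Gamma|\sigma|.$$

Choose $0=a_0<\dots<a_l=X$ such that $\sigma(a_i)=0$ for $i<l$ and $\sigma$ does not change sign on $I_i=[a_{i-1},a_i]$. Put $\epsilon_i=2\Gamma|I_i|$. As $\sigma$ is 2-Lipschitz, $|\log\varrho|\le\epsilon_i$ on $I_i$. Since $g'$ has one sign there, all $x_1,x_2\in I_i$ satisfy

$$\int_{x_1}^{x_2}\varrho g'=\bar\varrho(x_1,x_2)\,(g(x_2)-g(x_1)),\qquad|\log\bar\varrho(x_1,x_2)|\le\epsilon_i.$$

We construct a step function $\omega$, equal to $\omega_i>0$ on $I_i$, and set $h(x)=\int_0^x\omega\varrho g'$. With $E_i=2(\epsilon_1+\dots+\epsilon_i)$, we require

$$|\log\omega_i|\le E_i,\qquad h=\tilde c\,g\ \text{ with }\ |\log\tilde c|\le E_i\ \text{ on }I_i. \tag{A1}$$

Suppose $h(a_{i-1})=c_0g(a_{i-1})$ with $|\log c_0|\le E_{i-1}$. For $i=1$, take $c_0=1$ and $E_0=0$. Let $P$ minimize $|g|$ on $I_i$, and set $\omega_i=c_0/\bar\varrho(a_{i-1},P)$. Then $h(P)=c_0g(P)$, and for $x\in I_i$,

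$$h(x)=c_0\,g(P)+\omega_i\bar\varrho(P,x)\,(g(x)-g(P)).$$

By the choice of $P$, the numbers $g(P)$ and $g(x)-g(P)$ do not have opposite signs. Hence $h(x)=\tilde c(x)g(x)$ with $\tilde c(x)$ between $c_0$ and $\omega_i\bar\varrho(P,x)$. This proves (A1) by induction.

We have $E_l=4\Gamma X$. Set $R(r,s)=r+e^{-E_l}\omega\sigma$. On each $I_i$ this is a convex combination of $r$ and $s$ with constant coefficients. It is continuous because $\sigma$ vanishes at the interior break points. Thus $R(r,s)\in S$, and the lemma holds with $c=e^{-E_l}\tilde c\in[\gamma,1]$.

For general $r,s$, apply this construction to their piecewise affine interpolants, which lie in $S$ and converge uniformly. By compactness, a subsequence of the resulting profiles converges to some $R(r,s)\in S$. The property that $\hat y_{r,R(r,s)}(x)-y_r(x)$ lies between $\gamma g(x)$ and $g(x)$ passes to the limit. ■

## Appendix B: Proof of Theorem 2

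We compare two trajectories between their consecutive crossings. The comparison uses convexity for bounded multipliers, and the following geometric fact for large multipliers.

*Lemma 7:* Let $\Theta\le\pi/3$ and $r,s\in S$. Suppose that on $[P,Q]$ the profile $r$ falls with slope $-1$ to a value $z$, stays at $z$, and then rises with slope $1$. Any piece may have zero length, and the middle one has zero length unless $z=-b$. Suppose also that

$$\int_P^Q\tau(s)=\int_P^Q\tau(r),\qquad p:=s(P)-r(P)\ge0,\qquad q:=r(Q)-s(Q)\ge0.$$

Then $p\,\alpha_P\le q\,\alpha_Q$, where $\alpha_P=\tau(r(P))-\tau(z)$ and $\alpha_Q=\tau(r(Q))-\tau(z)$.

*Proof:* See Appendix C. ■

Let $r$ be a KKT point with multiplier $\mu$, and let $s$ be feasible. Put $\sigma=s-r$, $g=y_s-y_r$ and

$$D(P,Q)=\int_P^Q\Big(\Phi(s)-\Phi(r)-\tfrac5{64}\sigma^2\Big).$$

We must show that $D(0,X)\ge0$. For $|a|\le b\le\sqrt3/2$ and $|\zeta|\le b$,

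$$(\Phi-a\tau)''(\zeta)=\frac{1+2\zeta^2-3a\zeta}{(1-\zeta^2)^{5/2}}\ge1-\frac{9a^2}8\ge\frac5{32}.$$

Hence, at every $x$ and for every $|a|\le b$,

$$\Phi(s)-\Phi(r)-\tfrac5{64}\sigma^2\ \ge\ a\,g'+(r-a)\tau'(r)\sigma. \tag{B1}$$

*Step 1: The switching function.* Put $m(x)=\mu((x,X])$ and $\phi=(r-m)\tau'(r)$. By the KKT condition and Fubini's theorem, $r$ minimizes $u\mapsto\int\phi u$ over $S$.

Let $T$ be the set of 1-Lipschitz functions $u$ with $u(0)=\sin\theta_0$, and define

$$e(u)=\max\{\|(|u|-b)_+\|,\ \operatorname{dist}(u(X),I_f)\}.$$

For $u\in T$, the pointwise median of $u-e(u)$, $r$ and $u+e(u)$ belongs to $S$ and lies within $e(u)$ of $u$. Thus $r$ minimizes $\int\phi u+e(u)\int|\phi|$ over $T$.

The multiplier rule gives a measure $\nu$ such that $r$ minimizes $\int\phi u+\int u\,\mathrm d\nu$ over $T$, and $\int(u-r)\,\mathrm d\nu\le0$ for every continuous $u$ with $e(u)=0$. Local perturbations of $r$ then show that $\nu(\{X\})\sigma(X)\le0$ and that, in $(0,X)$,

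$$\nu\le0\text{ on }\{r<b\},\qquad\nu\ge0\text{ on }\{r>-b\}. \tag{B2}$$

Define $\lambda(x)=-\int_x^X\phi-\nu((x,X])$ for $x<X$, and $\lambda(X)=-\nu(\{X\})$. The functional minimized over $T$ equals a constant minus $\int\lambda u'$. Therefore

$$\lambda r'=|\lambda|\ \text{a.e.},\qquad\mathrm d\lambda=\phi\,\mathrm dx+\mathrm d\nu\ \text{ in }(0,X),\qquad\lambda(X)\sigma(X)\ge0. \tag{B3}$$

The function $\lambda$ is continuous on $[0,X]$. By (B2), it could jump only at an interior point with $|r|=b$. If $r(x)=b$, the first relation in (B3) forces $\lambda(x-)\ge0\ge\lambda(x+)$, whereas the jump $\nu(\{x\})$ is nonnegative. So both limits vanish. The case $r(x)=-b$ is symmetric. It also follows that $\nu=0$ on $\{\lambda\ne0\}\cap(0,X)$.

*Step 2: Reduction to one interval.* Let $P<Q$ satisfy $g(P)=0$, $g>0$ on $(P,Q)$, and $q:=-\sigma(Q)\ge0$. Then $p:=\sigma(P)\ge0$. On $(P,Q)$ we have $y_r<y_s\le y_{\rm up}$, so $m$ is nonincreasing there by (9). In Steps 3 and 4 we prove two claims.

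(a) If $g(Q)=0$, then $D(P,Q)\ge-\lambda(P)p-\lambda(Q)q=[\lambda\sigma]_P^Q$.

(b) If $m\ge0$ on $(P,Q)$ and $\lambda(Q)\sigma(Q)\ge0$, then $D(P,Q)\ge-\lambda(P)p$.

These claims imply the theorem, as follows. Let $P^*$ be the last zero of $g$. Claim (a), or its reflection in the $x$-axis, gives $D(P,Q)\ge[\lambda\sigma]_P^Q$ on each component $(P,Q)$ of $\{g\ne0\}$ in $[0,P^*]$.

On $\{g=0\}$ we have $\sigma=0$ except at the countably many isolated points, and hence $\sigma'=0$ a.e. This set contributes neither to $D$ nor to the atomless measure $\mathrm d(\lambda\sigma)=\sigma\,\mathrm d\lambda+\lambda\sigma'\,\mathrm dx$. Summation and $\sigma(0)=0$ give

$$D(0,P^*)\ge\lambda(P^*)\sigma(P^*).$$

If $P^*=X$, we are done by (B3). Otherwise we may assume, by reflection, that $g>0$ on $(P^*,X]$. Then $m\ge0$ there, and it remains to show

$$D(P^*,X)\ge-\lambda(P^*)\sigma(P^*). \tag{B4}$$

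If $\sigma(X)\le0$, this is claim (b). If $\sigma(X)>0$, let $Y\ge P^*$ be the smallest point with $\sigma>0$ on $(Y,X]$. By (B2) and (B3), $\sigma\,\mathrm d\nu\le0$ and $\lambda\sigma'\le0$. So (B1) with $a=0$ yields

$$D(Y,X)\ge\int_Y^Xr\tau'(r)\sigma\ge\int_Y^X\phi\sigma\ge[\lambda\sigma]_Y^X\ge-\lambda(Y)\sigma(Y).$$

If $Y=P^*$, this is (B4). If $Y>P^*$, then $\sigma(Y)=0$, and adding claim (b) on $[P^*,Y]$ gives (B4).

*Step 3: The shape of $r$ on $[P,Q]$.* The function $\lambda$ cannot be negative on all of $[P,Q]$. Otherwise $r'=-1$, so $\sigma$ would be nondecreasing from $p\ge0$ to $-q\le0$, and $g$ would vanish.

If $\lambda$ is positive on all of $[P,Q]$, subtract its minimum. This preserves the first two relations in (B3) on $[P,Q]$ and only strengthens both claims. The hypothesis of (b) is preserved too, because it forces $q=0$ in this situation.

We may thus assume that $\lambda$ has a first zero $Z_1$ and a last zero $Z_2$ in $[P,Q]$. Put $z_i=r(Z_i)$. On each of $(P,Z_1)$ and $(Z_2,Q)$, the slope of $r$ is constantly $1$ or constantly $-1$, and

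$$\lambda(P)=\int_P^{Z_1}(m-r)\tau'(r),\qquad\lambda(Q)=\int_{Z_2}^Q(r-m)\tau'(r). \tag{B5}$$

Next, $\lambda\le0$ on $[Z_1,Z_2]$. On a component of $\{\lambda>0\}$ in this interval, we would have $r'=1$, so $r-m$ would be strictly increasing. Then $\lambda'=\phi$ could change sign only from negative to positive. This is impossible for a positive function that vanishes at both ends.

It follows that $r$ is nonincreasing on $[Z_1,Z_2]$. Indeed, $r'=-1$ a.e. on $\{\lambda<0\}$, and $r'=0$ a.e. on $\{|r|=b\}$. On $\{\lambda=0,\ |r|<b\}$ we have $\phi=\lambda'=0$ a.e. Hence $r=m$ and $r'=m'\le0$ a.e. on that set.

Now let $\bar m:[P,Q]\to[-b,b]$ be Lipschitz and nonincreasing, and put

$$\bar\lambda(x)=\int_{Z_1}^x(r-\bar m)\tau'(r).$$

Call $\bar m$ *compatible* if $\bar\lambda r'=|\bar\lambda|$ a.e. In that case $\bar\lambda\sigma'\le0$ and $\bar m'g\le0$. Taking $a=\bar m(x)$ in (B1) and integrating by parts gives

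$$D(P,Q)\ge\bar m(Q)g(Q)-\bar\lambda(P)p-\bar\lambda(Q)q. \tag{B6}$$

*Step 4: The choice of $\bar m$.* Put $m_1=m(Z_1-)$ and $m_2=m(Z_2+)$, where $m(P-)$ is read as $m(P+)$ and $m(Q+)$ as $m(Q-)$. At least one of the following cases occurs.

*Case 1: $m_1\ge z_1$ and $m_2\le z_2$.* Let $\bar m$ equal $z_1$ on $[P,Z_1]$, $r$ on $[Z_1,Z_2]$, and $z_2$ on $[Z_2,Q]$. Then $\bar\lambda$ vanishes on $[Z_1,Z_2]$ and has the sign of $r'$ outside it, so $\bar m$ is compatible. By (B5), $\lambda\ge\bar\lambda$ at both $P$ and $Q$. In claim (b) we also have $\bar m(Q)=z_2\ge m_2\ge0$. Both claims follow from (B6).

*Case 2: $m_1<z_1$.* If $P<Z_1$, then $\lambda'=\phi>0$ just to the left of $Z_1$. Hence $\lambda<0$ and $r'=-1$ on $(P,Z_1)$.

If $z_1>-b$ and $Z_1<Q$, then $\phi>0$ and $\nu\ge0$ just to the right of $Z_1$, so $\lambda$ becomes positive. By Step 3, $Z_2=Z_1$ and $r'=1$ on $(Z_2,Q)$. If $z_1=-b$, then $r=-b$ on $[Z_1,Z_2]$ by monotonicity, and the bound $r\ge-b$ forces $r'=1$ on $(Z_2,Q)$. Thus $r$ has the shape required in Lemma 7, with $z=z_1$.

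Take the constant $\bar m=\max\{m_1,-b\}$. It satisfies $\bar m\le z$, with equality if $Z_1<Z_2$, so it is compatible. Put $\delta=\bar m-m_1\ge0$. Since $m\ge m_1$ on $(P,Z_1)$ and $m\le m_1$ on $(Z_2,Q)$, (B5) gives

$$\lambda(P)\ge\bar\lambda(P)-\delta\alpha_P,\qquad\lambda(Q)\ge\bar\lambda(Q)+\delta\alpha_Q.$$

By (B6),

$$D(P,Q)\ge[\lambda\sigma]_P^Q+\bar m\,g(Q)+\delta\,(q\alpha_Q-p\alpha_P).$$

In claim (a), $g(Q)=0$ and the last term is nonnegative by Lemma 7. In claim (b), $\bar m=m_1\ge0$ and $\delta=0$. Both claims follow.

*Case 3: $m_2>z_2$.* Replace $x$ by $P+Q-x$ and $(r,s,m,\nu)$ by their negatives, keeping $\lambda$ and $g$. This preserves (B2), the first two relations in (B3) and the monotonicity of $m$. It exchanges $p$ and $q$ and turns Case 3 into Case 2. Since the proof of Lemma 7 uses only the slope and heading bounds on $[P,Q]$, claim (a) follows.

The same reflection shows that $r$ rises on $(P,Z_1)$, is constant on $[Z_1,Z_2]$ and falls on $(Z_2,Q)$, with $Z_1=Z_2$ unless $z_2=b$. For claim (b), take the constant $\bar m=\min\{m_2,b\}\ge\max\{z_2,0\}$. It is compatible, and $\bar\lambda(Q)\le0$. Since $m\ge\bar m$ on $(P,Z_1)$, we also have $\bar\lambda(P)\le\lambda(P)$. Now (B6) gives claim (b). ■

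## Appendix C: Proof of Lemma 7

Put $\mathbf e(\theta)=(\cos\theta,\sin\theta)$ and $\mathbf n(\theta)=(-\sin\theta,\cos\theta)$. For a path with heading $\theta(t)$, parametrized by arclength $t\in[0,l]$, define

$$\mathbf c=\int_0^l\mathbf e(\theta)\,\mathrm dt+\mathbf n(\theta(0))+\mathbf n(\theta(l)).$$

This vector joins the center of the initial right turning circle to that of the final left turning circle. We first derive a form of the familiar fact that these circles do not overlap. If $\theta$ attains its minimum $\psi$ at $t^*$, then

$$\mathbf c=2\mathbf n(\psi)+\int_0^{t^*}(1+\theta')\,\mathbf e(\theta)\,\mathrm dt+\int_{t^*}^l(1-\theta')\,\mathbf e(\theta)\,\mathrm dt. \tag{C1}$$

Since $|\theta'|\le1$ and $\mathbf e(\theta)\cdot\mathbf n(\psi)=\sin(\theta-\psi)\ge0$, we get $\mathbf c\cdot\mathbf n(\psi)\ge2$.

Apply this to the paths of $r$ and $s$ over $[P,Q]$. Let their end headings be $\theta_P,\theta_Q$ and $\tilde\theta_P,\tilde\theta_Q$, respectively, and put $\theta_z=\arcsin z$. By (C1), $\mathbf c_r=2\mathbf n(\theta_z)+l_0\mathbf e(\theta_z)$, where $l_0$ is the length of the straight piece. The two paths have the same displacement, so

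$$\mathbf c_s=\mathbf c_r+\mathbf a+\mathbf b,\qquad\mathbf a=\mathbf n(\tilde\theta_P)-\mathbf n(\theta_P),\quad\mathbf b=\mathbf n(\tilde\theta_Q)-\mathbf n(\theta_Q).$$

Let $\psi$ be the least heading of $s$ on $[P,Q]$. If $l_0>0$, then $\theta_z=-\Theta\le\psi$, so $\mathbf e(\theta_z)\cdot\mathbf n(\psi)\le0$. In all cases, $\mathbf c_s\cdot\mathbf n(\psi)\ge2$ therefore implies $|2\mathbf n(\theta_z)+\mathbf a+\mathbf b|\ge2$, that is,

$$-4\,\mathbf n(\theta_z)\cdot(\mathbf a+\mathbf b)\le|\mathbf a+\mathbf b|^2. \tag{C2}$$

We have

$$\mathbf n(\theta_z)\sec\theta_z=\mathbf n(\theta_P)\sec\theta_P+(\alpha_P,0),\qquad\mathbf a\cdot\mathbf n(\theta_P)=-\tfrac12|\mathbf a|^2,$$

and the first component of $\mathbf a$ is $-p$. The same identities hold at $Q$ for $\mathbf b$, whose first component is $q$. Dividing (C2) by $2\cos\theta_z\ge1$ gives

$$2(p\alpha_P-q\alpha_Q)+|\mathbf a|^2\sec\theta_P+|\mathbf b|^2\sec\theta_Q\le|\mathbf a+\mathbf b|^2.$$

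Put $A=|\theta_P|$ and $B=|\theta_Q|$. Since $\sec\theta\ge1+\theta^2/2$,

$$2(p\alpha_P-q\alpha_Q)\le2\,\mathbf a\cdot\mathbf b-\tfrac12A^2|\mathbf a|^2-\tfrac12B^2|\mathbf b|^2. \tag{C3}$$

Because $p,q\ge0$, we have $\mathbf a=-|\mathbf a|\,\mathbf e(\bar\theta_P)$ and $\mathbf b=|\mathbf b|\,\mathbf e(\bar\theta_Q)$, where $\bar\theta_P=(\theta_P+\tilde\theta_P)/2$ and $\bar\theta_Q=(\theta_Q+\tilde\theta_Q)/2$. The heading bound gives $|\bar\theta_P-\bar\theta_Q|\le\pi/3+(A+B)/2$. Hence

$$-\cos(\bar\theta_P-\bar\theta_Q)\le\big(|\bar\theta_P-\bar\theta_Q|-\tfrac\pi2\big)_+\le\tfrac12\big(A+B-\tfrac\pi3\big)_+\le\tfrac12AB.$$

The last inequality follows from $(\pi/3-A)(\pi/3-B)\ge0$ and $\pi/3>1$. Thus $2\,\mathbf a\cdot\mathbf b\le AB|\mathbf a||\mathbf b|$, and the right side of (C3) is at most $-\tfrac12(A|\mathbf a|-B|\mathbf b|)^2\le0$. ■
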